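# Short Proofs for Learning Multivalued Multithreshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony proved that an incremental procedure of Obradović and Parberry finds a consistent multivalued multithreshold function within $(R^2+1)/\gamma^2$ updates, where $R$ bounds the lengths of the examples and $\gamma$ is the margin. He also bounded the sample complexity of every consistent hypothesis finder for these functions. We give short proofs of both theorems at full strength, quoting no other results. The first proof expands a single square, adapting a classical argument for the perceptron. The second counts, in two ways, the sets of held-out points on which a learner is entirely wrong. It also gives a smaller sample complexity bound.

## 1 Introduction

A *multivalued multithreshold function* labels a point of $\mathbb{R}^n$ according to its position among $k$ parallel hyperplanes. Anthony [3] proved two theorems about learning such functions from labelled examples. We prove both, keeping his numbering.

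The main algorithmic result, Theorem 3.1, bounds the number of updates made by an incremental procedure. The proof in [3] estimates the growth of an inner product and of a norm, and compares them by the Cauchy–Schwarz inequality. We follow just one quantity, a squared distance that falls at every update. The device is classical when $k=1$. Our claim is that it simplifies the existing proofs for multithreshold functions; we do not claim a new proof of the perceptron convergence theorem.

Theorem 4.1 bounds the number of random examples needed by any consistent hypothesis finder, and here the saving is greater. The proof in [3] rests on a general probability bound [4] and on a separate paper counting partitions by parallel hyperplanes [2]. We replace these by a double count and a short induction.

## 2 Multivalued multithreshold functions

Fix $n,k\ge 1$. Let $z=(w,\theta)\in\mathbb{R}^n\times\mathbb{R}^k$ have *ordered* thresholds, $\theta_1\le\cdots\le\theta_k$, and put $\theta_0=-\infty$ and $\theta_{k+1}=\infty$. Define $h_z:\mathbb{R}^n\to\{0,1,\ldots,k\}$ by

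$$h_z(x)=v\iff \theta_v\le\langle w,x\rangle<\theta_{v+1}.$$

These functions are the *$k$-MTFs*. (This is the definition described geometrically in [3] and used in its proofs. The formula "$\min S$" there should read "$\max S$".) Multiplying $z$ by a positive number does not change $h_z$.

For $1\le l\le k$, write $a_l(x)=(x,-e_l)$, where $e_l$ is the $l$th unit vector of $\mathbb{R}^k$. Then $\langle z,a_l(x)\rangle=\langle w,x\rangle-\theta_l$, so

$$h_z(x)\ge l\iff\langle z,a_l(x)\rangle\ge0. \tag{1}$$

This way of absorbing the thresholds is standard; see [7, 10].

A *sample* of a $k$-MTF $t$ is a sequence $\mathbf{s}=((x_1,t(x_1)),\ldots,(x_m,t(x_m)))$ with $m\ge1$. A *consistent hypothesis finder* $L$ takes any such sample to a $k$-MTF $L(\mathbf{s})$ that agrees with $t$ at every $x_i$.

## 3 Finding a consistent function

### 3.1 The incremental procedure

In this notation, the procedure studied in [3], which comes from Obradović and Parberry [16], is the following.

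```
z := 0
repeat
    for i := 1 to m do
        v := h_z(x_i)
        if t(x_i) > v then z := z + a_{v+1}(x_i)
        if t(x_i) < v then z := z - a_v(x_i)
until a whole cycle makes no update
return z
```

Obradović and Parberry proved convergence for examples in $\{0,\ldots,k\}^n$ by appealing to the perceptron convergence theorem. Anthony treated real examples by Novikoff's method of two estimates [15], a compact version of which appears in [12]. Related procedures, which move several thresholds at once, are analysed in [7, 11].

We use instead the distance to a fixed solution. This idea goes back to Agmon [1] and to Motzkin and Schoenberg [13], and the scaling below is the one Duda and Hart [8, Chapter 5] use for the perceptron. We also check that the thresholds stay ordered, which [3] leaves implicit. Crammer and Singer [7] use integrality for the same purpose.

### 3.2 Convergence

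**Theorem 3.1** *On every sample of a $k$-MTF $t$, the procedure halts with a $k$-MTF consistent with the sample. Suppose that $\|x_i\|\le R$ for all $i$, that the $k$-MTF $h_{(W,\Theta)}$ agrees with $t$ on the sample, that $\|W\|^2+\|\Theta\|^2=1$, and that*

$$\gamma=\min_{i,l}|\langle W,x_i\rangle-\Theta_l|>0.$$

*Then the number of updates, and hence of cycles containing an update, is at most $(R^2+1)/\gamma^2$.*

**Proof:** The current thresholds are always integers. An update moves one end of the non-empty interval $[\theta_v,\theta_{v+1})$ inwards by $1$, so they remain ordered.

Put $\rho=R^2+1$ and $Z=(\rho/\gamma)(W,\Theta)$, and suppose that an update adds $b$ to $z$. Either $b=a_l(x_i)$ with $h_z(x_i)<l\le t(x_i)$, or $b=-a_l(x_i)$ with $t(x_i)<l\le h_z(x_i)$. So (1) gives $\langle z,b\rangle\le0\le\langle Z,b\rangle$. Since $|\langle Z,b\rangle|\ge\rho\ge\|b\|^2$,

$$\|Z-z-b\|^2=\|Z-z\|^2-2\langle Z-z,b\rangle+\|b\|^2\le\|Z-z\|^2-\rho. \tag{2}$$

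Thus the non-negative number $\|Z-z\|^2$ starts at $\rho^2/\gamma^2$ and loses at least $\rho$ at each update. There are therefore at most $\rho/\gamma^2$ updates. Some cycle then makes no update, and the procedure halts with a consistent hypothesis.

Finally, a suitable $(W,\Theta)$ exists for every sample. Lowering all the thresholds of $t$ by the same sufficiently small amount changes no label in the sample and leaves no $x_i$ on a hyperplane. The resulting vector is non-zero and can be normalized. $\square$

The bound can be attained, in which case (2) is an equality at every update. Take $k=1$, $W=0$ and $\Theta=1$, so that $\gamma=1$ and every label is $0$. Let $x_1,\ldots,x_{n+1}$ be the vertices of a regular simplex, with $\|x_i\|^2=n=R^2$ and $\langle x_i,x_j\rangle=-1$ for $i\ne j$. The vectors $a_1(x_i)$ are orthogonal, so $\langle z,a_1(x_i)\rangle=0$ when $x_i$ is first presented. Each of the $R^2+1$ points therefore causes an update.

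## 4 Learning from random examples

Now let the points of the sample be drawn independently from a distribution $P$ on $\mathbb{R}^n$, and write $\mathrm{er}_P(h,t)=P(\{x:h(x)\ne t(x)\})$. As usual, we take $L(\mathbf{s})(x)$ to be measurable in $(\mathbf{s},x)$. Anthony showed that, for $\epsilon,\delta\in(0,1)$, every consistent hypothesis finder satisfies $\mathrm{Prob}(\mathrm{er}_P(L(\mathbf{s}),t)\ge\epsilon)<\delta$ once $m$ exceeds

$$m_0(\delta,\epsilon)=\frac4\epsilon\left((n+k-1)\log_2\frac{12k}{\epsilon}+\log_2\frac4\delta\right).$$

Nakamura [14] later proved that the graph dimension of the class is of order $n+k$. With [4], this removes the $k$ from the logarithm, up to constant factors. Both routes depend on the double-sampling argument of Vapnik and Chervonenkis [17] and Blumer *et al.* [4]. That argument first shows, by a tail estimate, that a poor hypothesis errs on *many* points of a second sample, and then applies random permutations.

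We also draw extra points, but ask that the hypothesis err on *all* of them. The probability of this is simply a power of the error, so no tail estimate is needed. Holding out one point is the familiar leave-one-out method (see [9]). Campi and Garatti [5] obtain moments of the violation probability of a random convex program by a related count of subsets.

We need one counting fact. Its recurrence is the classical one of Schläfli (see Cover [6]). We solve it in a form that spares us from later inverting an inequality involving both $m$ and $\log m$.

**Lemma** *Let $f_1,\ldots,f_M$ be linear forms on a real vector space of dimension $D$, and let $0<\lambda\le1$. As $z$ ranges over the space, there are at most $\lambda^{-D}(1+\lambda)^M$ distinct patterns $\{i:f_i(z)\ge0\}$.*

**Proof:** We use induction on $M$, the case $M=0$ being clear. The patterns of $f_1,\ldots,f_{M-1}$ partition the space into convex sets. Including $f_M$ adds one pattern for each set on which $f_M$ takes both a negative and a non-negative value. If $f_M=0$, there are no such sets. Otherwise, by convexity, each such set meets the kernel of $f_M$, which has dimension $D-1$. Applying the inductive hypothesis to the space and to this kernel bounds the total by

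$$\left(\lambda^{-D}+\lambda^{-(D-1)}\right)(1+\lambda)^{M-1}=\lambda^{-D}(1+\lambda)^M. \qquad\square$$

**Theorem 4.1** *Let $L$ be any consistent hypothesis finder for the $k$-MTFs. For every $k$-MTF $t$, every distribution $P$ and all $\epsilon,\delta\in(0,1)$, we have $\mathrm{Prob}(\mathrm{er}_P(L(\mathbf{s}),t)\ge\epsilon)<\delta$ whenever*

$$m\ge m_1(\delta,\epsilon)=\frac2\epsilon\left((n+k)\log_2\frac{12}{\epsilon}+\log_2\frac4\delta\right).$$

*In particular, $L$ is a PAC learning algorithm with sample complexity at most $m_0(\delta,\epsilon)$.*

**Proof:** Let $p$ be the probability in question, and put $j=\lfloor\epsilon m\rfloor-1$. Since $m\ge m_1$, we have $1\le j\le m$. Draw $m+j$ points independently from $P$ and label them by $t$. Call a set $J$ of $j$ indices *bad* if $L$, given the other $m$ labelled points in their original order, returns a hypothesis that is wrong at every point indexed by $J$.

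By independence, each $J$ is bad with probability at least $p\epsilon^j$. The expected number of bad sets is therefore at least

$$p\,\epsilon^j\binom{m+j}{j}\ge p\,\frac{(\epsilon m)^j}{j!}\ge p\,2^j, \tag{3}$$

because $j!\le((j+1)/2)^j\le(\epsilon m/2)^j$ by the inequality of arithmetic and geometric means.

Now fix the points. Since $L$ is consistent, a bad set is *exactly* the set of indices at which some $h_z$ disagrees with $t$. By (1), whether $h_z(x_i)=t(x_i)$ is decided by at most two of the tests $\langle z,a_l(x_i)\rangle\ge0$, namely those with $l\in\{t(x_i),t(x_i)+1\}\cap\{1,\ldots,k\}$. Altogether this involves at most $2(m+j)\le4m$ linear forms on $\mathbb{R}^{n+k}$. By the Lemma with $\lambda=\epsilon/12$, the number of bad sets is always at most

$$(12/\epsilon)^{n+k}(1+\epsilon/12)^{4m}\le(12/\epsilon)^{n+k}e^{\epsilon m/3}\le(12/\epsilon)^{n+k}\,2^{\epsilon m/2}. \tag{4}$$

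Comparing (3) with (4), and using $j>\epsilon m-2$, we obtain

$$p<4\,(12/\epsilon)^{n+k}\,2^{-\epsilon m/2}\le\delta.$$

Finally, $m_1\le m_0$, because $n+k\le2(n+k-1)$ and $k\ge1$. $\square$

The partition count of [2] is unnecessary because we record only whether a hypothesis is right at a point, and not which label it assigns. That takes two linear tests per point instead of $k$, which is also why $k$ disappears from the logarithm.

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954: 382–392.

[2] M. Anthony. *Partitioning points by parallel planes*. CDAM Research Report LSE-CDAM-2002-10, London School of Economics, 2002.

[3] M. Anthony. *Learning multivalued multithreshold functions*. CDAM Research Report LSE-CDAM-2003-03, London School of Economics, 2003.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989: 929–965.

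[5] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 2008: 1211–1230.

[6] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965: 326–334.

[7] K. Crammer and Y. Singer. Pranking with ranking. In *Advances in Neural Information Processing Systems 14* (NIPS 2001): 641–647.

[8] R. O. Duda and P. E. Hart. *Pattern Classification and Scene Analysis*. Wiley, New York, 1973.

[9] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994: 248–292.

[10] L. Li and H.-T. Lin. Ordinal regression by extended binary classification. In *Advances in Neural Information Processing Systems 19* (NIPS 2006).

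[11] R. L. Milidiú and R. H. S. Rocha. Cumulative sum ranking. arXiv:1911.11255, 2019.

[12] M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

[13] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954: 393–404.

[14] A. Nakamura. Learning-related complexity of linear ranking functions. In *Algorithmic Learning Theory* (ALT 2006), Lecture Notes in Computer Science 4264, Springer, 2006.

[15] A. B. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 12, Polytechnic Institute of Brooklyn, 1962: 615–622.

[16] Z. Obradović and I. Parberry. Learning with discrete multivalued neurons. *Journal of Computer and System Sciences*, 49, 1994: 375–390.

[17] V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2), 1971: 264–280.
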